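\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumerate}
\newtheorem{proposition}{\normalfont\scshape Proposition}
\newtheorem{Lemma}{\bf Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{On the Worst-Case Cost of Credit-Based Refinancing in Competitive
Automobile Loan Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automobile loan borrowers who fail to refinance as their credit risk declines
have been estimated to forgo \$1,153--\$2,327. We ask what can happen once
they do refinance and lenders expect it. We assume competitive lenders,
risk-neutral borrowers, and hazard rates and a principal schedule that
refinancing does not change. Refinancing costs and attention may have any
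distribution. We find the exact set of origination rates and average borrower
losses that can arise in equilibrium. The largest loss is a cumulative residual
entropy computed from the hazard rates, recoveries, and loan terms. Whenever
there are forgone savings, it exceeds them, both measured in expected present
value at origination. For some cost distributions, an arbitrarily small cut in
refinancing costs takes the market from no loss to almost the largest one.
\end{abstract}

\section{Introduction}

A lender who writes a six-year subprime automobile loan expects to be behind
for most of its life. The contract rate is flat, but the losses come early. The
first years are sold below cost, and the borrowers who are still paying later
make up the difference. \citet{lpy} measure this pattern in loans sampled from
asset-backed securities (ABS). They estimate cause-specific hazard (CSH) rates
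for default and prepayment, and they find that the default rates of different
risk bands converge with loan age. Depending on the band, a current borrower
could then save up to \$1,153--\$2,327 by moving to the annual percentage rate
(APR) of a better band. They discuss reminders, cash incentives, and new
lenders as ways to encourage such \textit{credit-based} refinancing.

What would happen if the encouragement worked? The late months that a borrower
takes elsewhere are the ones that paid for the early months, so the origination
APR must rise. A higher APR makes refinancing worthwhile for more borrowers,
which raises the APR again. If lenders break even, borrowers as a group pay the
same expected interest as before, and they also bear the cost of refinancing.
This much is familiar from mortgages. How far the process goes depends on
borrowers' costs and attention, which ABS filings do not report. We therefore
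ask how large the loss can be, given only the hazard rates, recoveries, and
terms of the loan.

Our first contribution is an exact answer. We assume that lenders are
competitive, that borrowers are risk neutral and discount as lenders do, and
that refinancing changes neither the hazard rates nor the principal schedule.
Refinancing costs may differ by borrower and by age, may be random, and may be
infinite in months when a borrower is not paying attention. A borrower may
refinance many times. Proposition~\ref{prop:main} finds every pair of an
origination rate and an average loss that can occur in equilibrium. The largest
loss is simplest to state when survival is the only news about a loan and the
one-month break-even rate, $c_x$, declines with age. It is then
\begin{equation}
\cE = W \sum_{y} (c_{y-1}-c_y)\, p_y \ln (1/p_y),
\label{eq:intro}
\end{equation}
where $W$ is the loan's expected discounted balance summed over months, and
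$p_y$ is the share of $W$ that falls before age $y$. The general formula allows
hazard rates of any shape, as well as news such as credit score updates.

Our second contribution is to compare this loss with the forgone savings, both
in expected present value at origination. If there are any savings, the largest
loss is strictly greater, by a factor of at most $1+\ln\psi$ on a $\psi$-month
loan. For some cost distributions, it is an equilibrium that nobody refinances,
and yet an arbitrarily small cut in costs produces nearly the largest loss in
every equilibrium (Proposition~\ref{prop:savings}). Section~\ref{subsec:est}
gives a closed form for a single refinancing opportunity, and
Section~\ref{subsec:info} shows that news beyond survival cannot lower the
worst case. Section~\ref{subsec:sens} treats re-amortized loans and small
refinancing costs, where we obtain bounds rather than exact values.

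The closest earlier work concerns mortgages. \citet{dunn} price debt that can be
refinanced repeatedly at a cost. \citet{mayer} show that refinancing by
borrowers whose credit has improved can harm risky borrowers ex ante, and
\citet{hendel} study the related front-loading of life insurance. Models of
refinancing costs and inattention include \citet{stanton} and \citet{andersen}.
More recently, \citet{berger} show that policies which increase refinancing can
raise equilibrium rates, and \citet{zhang} estimates the deadweight loss from
excess refinancing. These equilibrium analyses work within specified models of
borrower behavior. We have not found an earlier result that gives the attainable
losses over all such behavior.

There are also related results on adverse selection. Our borrowers select months
of a loan much as the sellers of \citet{akerlof} select cars, and
\eqref{eq:intro} is an area between average and marginal cost curves, as in the
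static diagram of \citet{einav}. As a functional, it is the cumulative residual
entropy of \citet{rao}, a form of which \citet{hendren} uses to measure private
information. We borrow from \citet{bergemann} the device of making a seller
indifferent over a range of prices. For the range of outcomes and for welfare
guarantees in lemons markets, see \citet{kartik} and \citet{durvasula},
respectively. In our problem, demand for the first loan comes from a repeated
stopping problem whose later prices are set in equilibrium, and costs need not
be ordered in time. We order them with the index of \citet{gittins} and the
prevailing charge argument of \citet{weber}.

\section{Model}
\label{sec:model}

\subsection{Loans and Break-Even Rates}

Fix a risk band. A loan has scheduled balances
$B_0\ge\dots\ge B_{\psi-1}>B_\psi=0$, and month $x$ runs from age $x$ to age
$x+1$. A loan that is current at age $x$ defaults in that month with probability
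$\lambda^{01}(x)$, and the lender then recovers $R_{x+1}\in[0,B_0]$. Otherwise,
the borrower pays interest $rB_x$ at her monthly contract rate, $r$, and the
scheduled principal. With probability $\lambda^{02}(x)$ she also prepays, for a
reason outside the model such as a trade-in. We assume
$\lambda^{01}(x)+\lambda^{02}(x)<1$. Everyone is risk neutral and discounts at
the monthly rate $\rho\ge0$.

Public information is a filtration of finite $\sigma$-fields
$\cF_0\subset\dots\subset\cF_\psi$, with $\cF_0$ trivial. The CSH rates at age
$x$ are $\cF_x$-measurable, and they govern the loan conditionally on the whole
public path. We call the case in which every $\cF_x$ is trivial the
\textit{baseline}. Survival is then the only news, as in \citet{lpy}.

Let $D_x=(1+\rho)^{-x}\prod_{y<x}\{1-\lambda^{01}(y)-\lambda^{02}(y)\}$. A
lender who buys a current loan for $B_x$ and sells what remains of it at par one
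month later earns, in expected present value (EPV) at origination,
\[
D_x\bigg[\frac{\{1-\lambda^{01}(x)\}(1+r)B_x+\lambda^{01}(x)R_{x+1}}{1+\rho}
-B_x\bigg]=w_x(r-c_x),
\]
where
\begin{equation}
w_x=\frac{D_x\{1-\lambda^{01}(x)\}B_x}{1+\rho}>0,
\qquad
c_x=\frac{\rho+\lambda^{01}(x)(1-R_{x+1}/B_x)}{1-\lambda^{01}(x)}.
\label{eq:wc}
\end{equation}
We call $w_x$ the \textit{exposure} of month $x$, since the EPV of that month's
interest is $w_xr$. The \textit{break-even rate}, $c_x$, is the contract rate at
which the one-month risk-adjusted return of \citet[Section 4.1]{lpy} equals
$\rho$.

Purchases and sales cancel over consecutive months. Hence, if a borrower plans
to refinance at a possibly random age $\sigma\in\{1,\dots,\psi\}$, where $\psi$
means never, the originator's profit and exposure are
\[
\pi(r,\sigma)=\E\sum_{x<\sigma}w_x(r-c_x),
\qquad
t(\sigma)=\E\sum_{x<\sigma}w_x .
\]
Sums over months run within $\{0,\dots,\psi-1\}$, and we write $W=t(\psi)$. A
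loan written at age $x$ and never refinanced breaks even at
\[
\bar r_x=\frac{\E[\sum_{y\ge x}w_yc_y\mid\cF_x]}{\E[\sum_{y\ge x}w_y\mid\cF_x]}.
\]
A market without refinancing thus charges $\bar r=\bar r_0$. The
\textit{forgone savings} are the interest that a lone borrower in that market
could save with one well-timed refinance,
\begin{equation}
S=\max_\sigma\E\sum_{x\ge\sigma}w_x(\bar r-\bar r_\sigma)
=\max_\sigma\E\sum_{x<\sigma}w_x(c_x-\bar r),
\label{eq:S}
\end{equation}
with the maximum over stopping times.\footnote{The dollar amounts in \citet{lpy}
are undiscounted totals for a current borrower who makes every remaining
payment. The quantity $S$ values the same counterfactual per originated loan, so
it is smaller.}

\subsection{Borrowers and Equilibrium}

Each borrower also has a private filtration, which is independent of the public
path and of default and prepayment. Let $\cG_x$ combine her private and public
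information at age $x$. Expectations average over borrowers as well as public
paths.

A \textit{friction} consists of a private filtration and $\cG_x$-measurable
costs $k_{x,j}\in[0,\infty]$. Here $k_{x,j}$ is $D_x$ times the dollar cost, in
fees and effort, of making a $j$th refinance at age $x$. It is not revenue for a
lender. An infinite cost represents inattention or a lack of access. A friction
is \textit{one-shot} if $k_{x,j}=\infty$ for $j\ge2$.

At each age, lenders post an $\cF_x$-measurable fixed rate, $r_x$, for the
remaining principal schedule. There are no points or prepayment penalties. A
\textit{plan} is a sequence of $\cG$-stopping times,
$\sigma_0=0,\sigma_1,\sigma_2,\dots$, which increases strictly until it reaches
$\psi$. Its \textit{outlay} is the EPV of interest and refinancing costs,
\[
\E\sum_{j\ge0}\ \sum_{\sigma_j\le x<\sigma_{j+1}}w_xr_{\sigma_j}
+\E\sum_{j\ge1:\,\sigma_j<\psi}k_{\sigma_j,j}.
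\]
An \textit{equilibrium} consists of posted rates and a plan with three
properties.
\begin{enumerate}[(E1)]
\item The plan minimizes outlay.
\item The loans written at each age $x\ge0$ have zero expected profit given
$\cF_x$. Under a one-shot friction, a new loan is never refinanced, and we
require $r_x=\bar r_x$ for $x\ge1$ whether or not anyone takes that rate.
\item The originator cannot be undercut. If $r_0$ is replaced by any $r<r_0$,
with later rates unchanged, some optimal plan has $\pi(r,\sigma_1)\le0$.
\end{enumerate}
The \textit{loss}, $L$, is the equilibrium outlay less $\bar rW$, the outlay in
a market without refinancing.\footnote{We do not claim that every friction has
an equilibrium. Also, no lender can profitably undercut at a later age in any
equilibrium we construct, so requiring this would not change our results.}

\section{The Worst-Case Cost of Refinancing}
\label{sec:main}

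Section~\ref{subsec:theory} characterizes the equilibrium outcomes, and
Section~\ref{subsec:est} illustrates them with published loan summaries. We then
vary the information available to lenders in Section~\ref{subsec:info}, and the
contract and the size of costs in Section~\ref{subsec:sens}. All proofs are in
the Appendix.

\subsection{Relevant Theoretical Results}
\label{subsec:theory}

Break-even rates need not decline with age, so we first smooth them. The lowest
rate at which a lender at age $x$ breaks even no matter when the borrower leaves
is the Gittins index
\[
\Gamma_x=\max_{\sigma>x}
\frac{\E[\sum_{x\le y<\sigma}w_yc_y\mid\cF_x]}
{\E[\sum_{x\le y<\sigma}w_y\mid\cF_x]},
\]
where $\sigma\le\psi$ ranges over $\cF$-stopping times. Put
$\gamma_x=\min_{y\le x}\Gamma_y$ and $r^*=\gamma_0$. We call
$x\in\{1,\dots,\psi-1\}$ a \textit{drop age} if $\gamma_x<\gamma_{x-1}$. In the
baseline, $\gamma_x=c_x$ whenever $c_x$ is nonincreasing.

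Next we sort the months from most to least expensive. Let
$r^*=g_1>\dots>g_m$ be the values that $\gamma$ takes with positive probability.
Put $T_0=0$ and $T_j=\E\sum_xw_x\mathbf 1_{\gamma_x\ge g_j}$, so that $T_m=W$,
and define
\[
g(t)=g_j\quad(T_{j-1}<t\le T_j),
\qquad
h(t)=\frac1t\int_0^tg(s)\,ds .
\]
These are marginal and average cost curves. The function $h$ is continuous and
equals $r^*$ on $(0,T_1]$. Beyond $T_1$, it is strictly decreasing and exceeds
$g$. The first inequality below is that of \citet{weber}, adapted to our
weights.

\begin{Lemma}[\textit{Cost of the Months Retained}]
\label{lem:cost}
For every $\cG$-stopping time $\sigma\in\{1,\dots,\psi\}$,
\[
\E\sum_{x<\sigma}w_xc_x\le\E\sum_{x<\sigma}w_x\gamma_x
\le t(\sigma)\,h(t(\sigma)).
\]
The first inequality is an equality if $\sigma$ is almost surely a drop age or
$\psi$. In particular, $h(W)=\bar r$.
\end{Lemma}
\begin{proof}
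See Appendix~\ref{app:main}.
\end{proof}

We may now state the main result. For $\bar r\le r\le r^*$, define
\[
\cE(r)=\int_0^W\big[\min\{h(t),r\}-\bar r\big]\,dt .
\]

\begin{proposition}[\textit{Equilibrium Rates and Losses}]
\label{prop:main}
Fix a loan and its public information as in Section~\ref{sec:model}.
\begin{enumerate}[(i)]
\item For every friction, every equilibrium satisfies
\begin{equation}
\bar r\le r_0\le r^*,\qquad 0\le L\le\cE(r_0).
\label{eq:region}
\end{equation}
\item Every pair $(r_0,L)$ satisfying \eqref{eq:region} occurs in an equilibrium
of some one-shot friction. If $L<\cE(r_0)$, the friction may be chosen so that
all of its equilibria give this pair.
\item The largest equilibrium loss over all frictions is
\begin{equation}
\cE=\cE(r^*)=W\int_{-\infty}^{\infty}p(r)\ln\frac1{p(r)}\,dr,
\qquad
p(r)=\frac1W\,\E\sum_xw_x\mathbf 1_{\gamma_x>r},
\label{eq:entropy}
\end{equation}
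where the integrand is zero if $p(r)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The integral in \eqref{eq:entropy} is the cumulative residual entropy of
$\gamma$ in a month drawn in proportion to exposure. In the baseline,
\eqref{eq:entropy} is \eqref{eq:intro} with $\gamma$ in place of $c$ and
$p_y=t(y)/W$. It is then a continuous function of the CSH rates, so consistent
estimates of those rates at all ages give a consistent estimate of $\cE$.

To see why a bound exists, raise the origination rate gradually from $\bar r$ to
$r_0$. Each increment costs borrowers in proportion to the exposure they leave
with the originator. At every rate along the way the originator fails to make a
profit, or competition would have stopped there. By Lemma~\ref{lem:cost}, this
requires borrowers to leave early, and so the increment cannot cost them much.
The worst friction keeps them exactly as long as this reasoning allows, at every
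rate at once.

\begin{proposition}[\textit{Losses versus Savings}]
\label{prop:savings}
In the model of Section~\ref{sec:model}, $\cE=0$ if $S=0$. Suppose $S>0$.
\begin{enumerate}[(i)]
\item We have $S<\cE\le(1+\ln\psi)\,S$.
\item There is a one-shot friction that has an equilibrium with $r_0=\bar r$ and
no refinancing, and which has the following property. If all its costs are
multiplied by any $\alpha\in(0,1)$, an equilibrium exists, and every equilibrium
has $r_0=r^*$ and $L=\alpha\cE$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Illustrative Estimates}
\label{subsec:est}

The worst friction generally has costs that change with age. A simpler case is a
single opportunity, such as a reminder sent at the age of credit risk
convergence. Each borrower then has just one cost.

\begin{proposition}[\textit{One Refinancing Age}]
\label{prop:one}
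In the baseline, fix an age $y$ with $\bar r_y<\bar r$. Let $p=t(y)/W$, and let
$S_y=(\bar r-\bar r_y)(1-p)W$ be the savings from refinancing at $y$. Over
one-shot frictions that allow refinancing only at $y$, the largest equilibrium
rate and loss are
\[
\bar r+\frac{1-p}{p}\,(\bar r-\bar r_y)
\qquad\text{and}\qquad
\frac{\ln(1/p)}{1-p}\,S_y .
\]
Both are attained with the cost $S_y/U$, where $U$ is uniform on $(p,1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

Table~\ref{tab:est} applies this result to the refinance with the largest
reported savings in each band. It uses published summaries and is not a new
estimate from loan-level data. It also takes the counterfactual of \citet{lpy}
at face value, by treating the average APRs of the old and new bands as $\bar r$
and $\bar r_y$.\footnote{They estimate a lower risk-adjusted return for
super-prime loans than for the other bands. Part of the APR difference in the
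last row may therefore reflect lender margins rather than seasoning.} The bands
with the largest reported savings also have the largest worst-case loss per
dollar saved. Their borrowers would leave early, so the originator would have
little exposure over which to recover its losses.

\begin{table}[t!]
\caption{\footnotesize
\textbf{Worst Case for One Refinancing Age, by Risk Band.}\newline
Ages, savings, and APRs are from Table 3 and Section 4.1 of \citet{lpy}. The
super-prime APR is 3.59\%. We take $w_x$ proportional to
$\{(1-e)/(1+\rho)\}^xB_x$. Here $12\rho=2.5\%$, $B_x$ is the 72-month schedule
at the band's APR, and the monthly exit rate, $e$, matches their loan counts at
ages 24 and 42. The last two columns use Proposition~\ref{prop:one}.}
\label{tab:est}
\centering\footnotesize
\begin{tabular}{lccccccc}
\toprule
& & Reported & & & & Highest & Largest\\
Refinance & Age & savings (\$) & $e$ (\%) & $p$ & APR (\%) & APR (\%) & $L/S_y$\\
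\midrule
deep subprime to prime & 50 & 1,153 & 3.56 & 0.97 & 22.65 & 23.1 & 1.02\\
subprime to prime & 42 & 1,616 & 3.02 & 0.92 & 17.97 & 18.8 & 1.04\\
near-prime to prime & 15 & 2,206 & 2.38 & 0.50 & 12.74 & 17.6 & 1.38\\
prime to super-prime & 12 & 2,327 & 1.63 & 0.39 & 7.82 & 14.4 & 1.54\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of Credit Information}
\label{subsec:info}

Lenders may see credit score updates that an analyst of ABS data does not. The
analyst then works with the pooled CSH rates,
$\E[D_x\lambda^{0i}(x)]/\E D_x$ for $i=1,2$.

\begin{proposition}[\textit{Information Does Not Lower the Worst Case}]
\label{prop:info}
Take any public information as in Section~\ref{sec:model}, and let $\cE^0$ be
the baseline value of \eqref{eq:entropy} for the pooled CSH rates. Then
$\cE^0\le\cE$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

By Proposition~\ref{prop:main}, a loss of $\cE^0$ is thus attainable whatever
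the public information may be. It is guaranteed to be an upper bound only in the
baseline.

\subsection{Additional Sensitivity Analysis}
\label{subsec:sens}

We have held the principal schedule fixed, whereas a level-payment loan
amortizes more slowly at a higher APR. Consider level-payment loans in the
baseline, with the same recoveries. We allow one-shot frictions whose costs do
not depend on the amount refinanced, and we assume the second lender breaks even
on whatever balance is presented. Outlay now includes principal. Equilibrium and
loss are otherwise defined as before.

Let $\Pi_y(r)$ be the originator's profit if refinancing is planned for age
$y\in\{1,\dots,\psi\}$. It is smooth and strictly increasing in $r$, because the
payment rises with $r$ and no payoff amount falls. For the next result, $\bar r$
is the zero of $\Pi_\psi$, $r^*$ is the lowest rate at which every $\Pi_y$ is
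nonnegative, and $S=\max_y\{-\Pi_y(\bar r)\}$.

\begin{proposition}[\textit{Level Payments}]
\label{prop:level}
Suppose that, for each $r\in[\bar r,r^*]$, the derivative $\Pi_y'(r)$ is
strictly increasing in $y$ and $0<a\le\Pi_y'(r)/\Pi_y'(\bar r)\le b$. Write the
tangent line of $\Pi_y$ at $\bar r$ as $\sum_{x<y}w_x(r-c_x)$, and compute $\cE$
from these $w_x$ and $c_x$. Then every equilibrium of the level-payment market
has $L\le(b/a)\cE$. If $S>0$, some friction has an equilibrium with $L>S$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

We now return to the model of Section~\ref{sec:model} and suppose that
refinancing is known to be cheap. The loss need not be as small as one cost,
because borrowers may then refinance often.

\begin{proposition}[\textit{Small Costs}]
\label{prop:small}
Suppose $k_{x,j}=k_x$ does not depend on $j$ and is at most $\bar k$ whenever it
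is finite. Let $c_{\min}$ be the smallest possible break-even rate. Every
equilibrium satisfies
\[
L\le\sqrt{\bar k\,W\,(r_0-c_{\min})}.
\]
Over all loans, the right side cannot be multiplied by a constant smaller than
$1/\sqrt2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\section{Financial Implications}

\subsection{Lender Pricing}

A lender who prices at $\bar r$ relies on borrowers staying. By
Lemma~\ref{lem:cost}, $r^*$ is the lowest fixed rate that avoids an expected
loss under every refinancing plan. Proposition~\ref{prop:main} shows that any
rate between the two can be the only competitive one. Hazard rates alone cannot
narrow this range.

\citet{lpy} also propose a loan whose payment falls with good performance. In
our model, a natural version charges $\gamma_x$ in month $x$. Its rate never
rises, and Lemma~\ref{lem:cost} shows that it breaks even and that
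\[
\E\sum_{x\ge\sigma}w_x\gamma_x\le\E\sum_{x\ge\sigma}w_xc_x
\]
for every stopping time $\sigma$. No sequence of lenders can therefore offer
less expected interest and still break even. This is the front-loading of
\citet{hendel}. Such a loan starts at $r^*$, and it saves no interest on
average. Its benefit is the refinancing cost it avoids, and $\cE$ is the largest
value that this benefit can take.

\subsection{Consumer Perspectives}

An individual borrower who can refinance for less than she would save still
gains by doing so. Moreover, $L$ is an average at origination. Borrowers with
low costs, or those who keep their loans longest, may gain at the expense of the
rest.

Our results bear instead on policies that reach many borrowers. Under our
assumptions, forgone savings do not measure a gain that such a policy could
deliver to the group. They are a lower bound on the worst loss it could cause.
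Nor does the absence of refinancing today make a small intervention safe, as
Proposition~\ref{prop:savings} shows. Ruling out a large loss requires evidence
on the distribution of refinancing costs.

\section{Conclusion}

We asked what can follow when borrowers act on the convergence of credit risk.
With competitive lenders, risk-neutral borrowers, and fixed hazard rates and
principal, the possible outcomes are exactly those in \eqref{eq:region}. The
largest loss is the entropy \eqref{eq:entropy}, which exceeds the forgone
savings whenever they are positive. This is a worst case and not a forecast.

An average gain to borrowers would have to come from something we have left out.
Lenders may earn rents, for example, or lower payments may prevent defaults.
Both deserve measurement. We also leave open the exact worst case for
level-payment loans and the best constant in Proposition~\ref{prop:small}.

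\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proofs: Section~\ref{subsec:theory}}
\label{app:main}

Private information is independent of the public path. Hence
$\E[X\mid\cG_x]=\E[X\mid\cF_x]$ for every $\cF_\psi$-measurable $X$, which we
use throughout.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $Q_\psi=0$ and, for $x<\psi$,
\[
Q_x(r)=\max_{\sigma>x}\E\Big[\sum_{x\le y<\sigma}w_y(c_y-r)\Bigm|\cF_x\Big].
\]
Then $Q_x(r)$ has the sign of $\Gamma_x-r$. Deciding at age $x+1$ whether to
stop gives
\[
Q_x(r)=w_x(c_x-r)+\E[Q_{x+1}(r)^+\mid\cF_x].
\]
Put $M_x=Q_x(\gamma_x)$ and $M_\psi=0$. Since $\gamma_x\le\Gamma_x$, we have
$M_x\ge0$, with equality at $x=0$ and at drop ages. Further,
$Q_{x+1}(\gamma_x)^+=M_{x+1}$. Indeed, both sides vanish if $x+1$ is a drop age
or $\psi$, and $\gamma_{x+1}=\gamma_x$ otherwise. Thus
\[
M_x=w_x(c_x-\gamma_x)+\E[M_{x+1}\mid\cG_x],
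\]
and optional stopping gives $\E\sum_{x<\sigma}w_x(c_x-\gamma_x)=-\E M_\sigma$.
This proves the first inequality and its equality case.

Next, let $s_j=\E\sum_{x<\sigma}w_x\mathbf 1_{\gamma_x=g_j}$. Then
$0\le s_j\le T_j-T_{j-1}$ and $\sum_js_j=t(\sigma)$. Because the $g_j$ decrease,
$\sum_jg_js_j\le\int_0^{t(\sigma)}g(s)\,ds$, which is the second inequality. Both
are equalities at $\sigma=\psi$, so $h(W)=\bar r$.
\end{proof}

The next lemma constructs the extremal frictions. Let each borrower privately
observe at age zero a variable $V$, uniform on $(0,1)$, and set
\[
Z_x=T_{j-1}+V(T_j-T_{j-1})\quad\text{on }\{\gamma_x=g_j\}.
\]
The process $Z$ is nondecreasing and changes only at drop ages. Also,
$\gamma_x=g(Z_x)$ and, for bounded measurable $f$,
\begin{equation}
\E\sum_xw_xf(Z_x)=\int_0^Wf(t)\,dt.
\label{eq:uniform}
\end{equation}
For $\alpha\in[0,1]$, let $K_\alpha$ be the one-shot friction with
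\begin{equation}
k_{x,1}=\alpha\,\E\Big[\sum_{y\ge x}w_y\{h(Z_y)-g(Z_y)\}\Bigm|\cG_x\Big]
\label{eq:K}
\end{equation}
at drop ages and infinite cost at other ages. These costs are nonnegative,
because $h\ge g$. Write $h_\alpha=\alpha h+(1-\alpha)g$.

\begin{Lemma}[\textit{Extremal Frictions}]
\label{lem:ext}
Suppose $m\ge2$, the friction is $K_\alpha$, the origination rate is $r\le r^*$,
and the later rates are $\bar r_x$. An optimal plan exists, and its outlay is
$\int_0^W\min\{r,h_\alpha(t)\}\,dt$. Under every optimal plan, the originator's
profit is as follows.
\begin{enumerate}[(a)]
\item If $\alpha=1$, it is zero for $\bar r\le r\le r^*$ and negative for
$r<\bar r$. At $r=\bar r$, nobody refinances.
\item If $0<\alpha<1$, it is zero at $r^*$ and negative for $r<r^*$.
\item If $\alpha=0$, it is $-\int_0^W\{g(t)-r\}^+dt$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A plan of finite outlay is a stopping time $\sigma$ that is almost surely a drop
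age or $\psi$. By the definition of $\bar r_x$, and by Lemma~\ref{lem:cost} at
$\sigma$ and at $\psi$, the interest on the second loan is
\[
\E\sum_{x\ge\sigma}w_x\bar r_\sigma=\E\sum_{x\ge\sigma}w_xc_x
=\E\sum_{x\ge\sigma}w_xg(Z_x).
\]
Adding the first loan's interest and the cost \eqref{eq:K}, the outlay is
\begin{equation}
\E\Big[\sum_{x<\sigma}w_xr+\sum_{x\ge\sigma}w_xh_\alpha(Z_x)\Big]
\ge\E\sum_xw_x\min\{r,h_\alpha(Z_x)\}.
\label{eq:outlay}
\end{equation}
The process $h_\alpha(Z_x)$ starts at $r^*\ge r$, is nonincreasing, and changes
only at drop ages. Refinancing when it first falls below $r$ is therefore
allowed, and this gives equality in \eqref{eq:outlay}. The outlay formula now
follows from \eqref{eq:uniform}. For $\alpha=0$, no costs are paid and the second
lender breaks even. The originator's profit is then the outlay less
$\bar rW=\int_0^Wg(t)\,dt$, which proves (c).

Let $\alpha>0$, so that $h_\alpha$ is strictly decreasing on $[T_1,W]$. If
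$r<r^*$, ties $h_\alpha(Z_x)=r$ have probability zero. If $r=r^*$, they occur
only before the first drop age, when refinancing is impossible. The optimal plan
is thus almost surely unique. Since $h_\alpha$ is nonincreasing and
left-continuous, $\{t:h_\alpha(t)\ge r\}=(0,d]$ for some $d\in[T_1,W]$. The
borrower keeps the first loan exactly in the months with $Z_x\le d$. By
Lemma~\ref{lem:cost} and \eqref{eq:uniform}, the originator earns
\[
\int_0^d\{r-g(t)\}\,dt=d\,\{r-h(d)\}.
\]
If $\alpha=1$, continuity of $h$ gives $h(d)=r$ for $\bar r\le r\le r^*$, and
$d=W$ for $r\le\bar r$. This proves (a). Let $0<\alpha<1$. If $d=T_1$, as is the
case at $r=r^*$, the profit is $T_1(r-r^*)$. If $d>T_1$, then
$h(d)>h_\alpha(d)\ge r$, and the profit is negative. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textit{(i)} Fix an equilibrium. Summing (E2) over ages shows that total expected
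interest is $\E\sum_xw_xc_x=\bar rW$. Hence $L$ is the expected refinancing cost,
and $L\ge0$.

Hold the later rates fixed. Let $C(r)$ be the infimum of outlay, less $\bar rW$,
when the origination rate is $r$. A plan of finite cost has an outlay that is
affine in $r$, with slope $t(\sigma_1)\in[w_0,W]$. Thus $C$ is concave,
Lipschitz, and strictly increasing. Never refinancing is a plan, so
$C(\bar r)\le0\le L=C(r_0)$, and therefore $r_0\ge\bar r$.

By Lemma~\ref{lem:cost},
\begin{equation}
\pi(r,\sigma)\le0\quad\text{implies}\quad r\le h(t(\sigma)).
\label{eq:key}
\end{equation}
The originator breaks even, so $r_0\le r^*$. Let $d(r)$ be the length of
$\{t\in(0,W]:h(t)\ge r\}$. For $r<r_0$, (E3) supplies an optimal plan to which
\eqref{eq:key} applies. Since $h$ is nonincreasing, that plan has
$t(\sigma_1)\le d(r)$. Its slope, $t(\sigma_1)$, is a supergradient of $C$ at
$r$, so $C'(r)\le d(r)$ for almost every $r<r_0$. By Fubini's theorem and
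$h\ge\bar r$,
\begin{equation}
L=C(\bar r)+\int_{\bar r}^{r_0}C'(r)\,dr\le\int_{\bar r}^{r_0}d(r)\,dr=\cE(r_0).
\label{eq:fubini}
\end{equation}

\textit{(ii)} If $m=1$, the only pair is $(\bar r,0)$, and infinite costs attain
it. Let $m\ge2$. Take a pair satisfying \eqref{eq:region}, and write
$L=\beta\cE(r_0)$ with $\beta\in[0,1]$. Choose $q\in[0,1]$ so that
\[
\varphi(r)=(1-q)(r-\bar r)W-q\int_0^W\{g(t)-r\}^+dt
\]
vanishes at $r_0$. This is possible because $\varphi(r_0)\ge0$ for $q=0$ and
$\varphi(r_0)\le0$ for $q=1$. The function $\varphi$ is strictly increasing on
$(-\infty,r^*]$.

Assign borrowers privately at age zero to three groups. A share $\beta$ has
friction $K_1$, a share $(1-\beta)q$ has friction $K_0$, and the rest cannot
refinance. A plan is optimal exactly when it is optimal in each group of positive
share. By Lemma~\ref{lem:ext}, the originator's profit under any optimal plan is
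$(1-\beta)\varphi(r)$ on $[\bar r,r^*]$, and it is negative below $\bar r$. Thus
$r_0$ satisfies (E2) and (E3). The first group has outlay $\bar rW+\cE(r_0)$,
and lenders break even on it, so its expected cost is $\cE(r_0)$. The other
groups pay no costs, and the loss is $\beta\cE(r_0)$.

If $L<\cE(r_0)$, then $\beta<1$, and $r_0$ is the only break-even rate in
$[\bar r,r^*]$. By \textit{(i)}, every equilibrium has this origination rate.
The later rates are fixed by (E2), so every equilibrium also has the same
outlay.

\textit{(iii)} The function $\cE(r)$ is nondecreasing, so the largest loss is
$\cE(r^*)$. By Fubini's theorem and then summation by parts,
\[
\int_0^W\{h(t)-\bar r\}\,dt=\int_0^Wg(s)\Big\{\ln\frac Ws-1\Big\}\,ds
=\sum_{j=1}^{m-1}(g_j-g_{j+1})\,T_j\ln\frac W{T_j},
\]
because $s\ln(W/s)$ is an antiderivative of $\ln(W/s)-1$ that vanishes at both
ends. Finally, $p(r)=T_j/W$ on $[g_{j+1},g_j)$, and $p(r)\in\{0,1\}$ elsewhere.
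\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:savings}]
Let $\Phi(t)=t\{h(t)-\bar r\}$. This function is concave, is linear between the
$T_j$, and vanishes at $0$ and $W$. We have $\cE=\int_0^W\Phi(t)t^{-1}dt$. By
\eqref{eq:S} and Lemma~\ref{lem:cost}, $S\le\max\Phi$. Stopping when $\gamma$
first falls below $g_j$ attains $\Phi(T_j)$, so $S=\max\Phi$. In particular,
$S=0$ implies $\cE=0$.

Let $S>0$, so that $m\ge2$, and let the maximum be attained at $uW$, where
$0<u<1$. By concavity, $\Phi$ lies above the broken line through $(0,0)$,
$(uW,S)$, and $(W,0)$. Hence
\[
\cE\ge S+\int_{uW}^W\frac{S\,(W-t)}{(1-u)W\,t}\,dt=\frac{\ln(1/u)}{1-u}\,S>S.
\]
On the other hand, $\Phi\le S$ and $\Phi$ is linear on $[0,T_1]$, so
$\cE\le S+S\ln(W/T_1)$. Now $T_1\ge w_0$, and \eqref{eq:wc} gives $w_x\le w_0$.
Thus $W/T_1\le\psi$, which proves \textit{(i)}.

For \textit{(ii)}, take $K_1$. By Lemma~\ref{lem:ext}(a), it has an equilibrium
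at $\bar r$ with no refinancing. Multiplying its costs by $\alpha$ gives
$K_\alpha$. By Lemma~\ref{lem:ext}(b) and Proposition~\ref{prop:main}\textit{(i)},
$r^*$ is an equilibrium rate of $K_\alpha$ and is the only one. The loss is
$\int_0^Wh_\alpha(t)\,dt-\bar rW=\alpha\cE$.
\end{proof}

\section{Proofs: Sections~\ref{subsec:est}--\ref{subsec:sens}}
\label{app:rest}

Lemmas~\ref{lem:cost} and~\ref{lem:ext} and Proposition~\ref{prop:main} use only
that $w_x>0$ and $c_x$ are adapted. We may therefore apply them to any such
sequences.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Merge the months before $y$ into one period and the remaining months into
another. This changes no profit or outlay. The two periods have exposures $pW$
and $(1-p)W$ and break-even rates
\[
g_1=\bar r+\frac{S_y}{pW},\qquad g_2=\bar r-\frac{S_y}{(1-p)W}=\bar r_y .
\]
By Proposition~\ref{prop:main}, the largest rate is $g_1$, and the largest loss
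is
\[
(g_1-g_2)\,pW\ln(1/p)=S_y\ln(1/p)/(1-p).
\]
Both are attained by $K_1$. Here $U=Z_1/W$ is uniform on $(p,1)$, and
$h(Z_1)-g_2=(g_1-g_2)p/U$. The cost \eqref{eq:K} is therefore
$(1-p)W(g_1-g_2)p/U=S_y/U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Mark quantities of the pooled baseline with a superscript $0$. Induction gives
$D_x^0=\E D_x$, and \eqref{eq:wc} then gives $w_x^0=\E w_x$ and
$w_x^0c_x^0=\E[w_xc_x]$. The two models thus share $W$, $\bar r$, and $t(y)$ for
nonrandom $y$. If $y$ is $\psi$ or a drop age of the pooled model,
Lemma~\ref{lem:cost} in each model gives
\[
t(y)\,h^0(t(y))=\E\sum_{x<y}w_xc_x\le t(y)\,h(t(y)).
\]
The function $th^0(t)$ interpolates linearly between these points and the
origin, while $th(t)$ is concave and vanishes at the origin. Hence $h^0\le h$,
and $\cE^0\le\cE$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
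The EPV of all borrower payments and recoveries, less $B_0$, is the sum of the
lenders' profits. Recoveries do not depend on the contract, and the second lender
breaks even. The least outlay at origination rate $r$, relative to a market
without refinancing, is therefore
\[
C(r)=\inf_\sigma\E\big[\Pi_\sigma(r)+k_{\sigma,1}\mathbf 1_{\sigma<\psi}\big].
\]
This function is Lipschitz on $[\bar r,r^*]$, and $C(\bar r)\le0$. In
equilibrium, the originator breaks even, so $r_0\le r^*$ and
$0\le L=C(r_0)\le\Pi_\psi(r_0)$. Thus $r_0\ge\bar r$.

Let $t(\cdot)$, $h$, and $d(\cdot)$ refer to the tangent model, so that
$t(\sigma)=\E\Pi_\sigma'(\bar r)$. Take $r\in(\bar r,r_0)$ at which $C$ is
differentiable, and let $\sigma$ be the plan supplied by (E3). Then
\[
0\ge\E\Pi_\sigma(r)\ge\E\Pi_\sigma(\bar r)+a(r-\bar r)\,t(\sigma).
\]
The right side is the tangent model's profit at the rate $\bar r+a(r-\bar r)$.
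By \eqref{eq:key}, $t(\sigma)\le d(\bar r+a(r-\bar r))$. The objective for
$\sigma$ lies above $C$ and touches it at $r$, so
\[
C'(r)=\E\Pi_\sigma'(r)\le b\,d\big(\bar r+a(r-\bar r)\big).
\]
Integrating as in \eqref{eq:fubini} gives $L\le(b/a)\cE$.

Now suppose $S=-\Pi_y(\bar r)>0$, and let $r^\dagger\in(\bar r,r^*]$ be the zero
of $\Pi_y$. On $[\bar r,r^\dagger]$, the gain from refinancing at $y$,
$G=\Pi_\psi-\Pi_y$, increases strictly from $S$. On the same interval,
$\Pi_\psi\ge0$ increases and $-\Pi_y\ge0$ decreases, so $F=\Pi_\psi/G$ increases
continuously from $0$ to $1$. Let each borrower draw $\Theta$ from the
distribution function $F$, and allow refinancing only at $y$, at cost
$G(\Theta)$. At any $r\in[\bar r,r^\dagger]$, a share $F(r)$ refinances, and the
originator earns $\Pi_\psi(r)-F(r)G(r)=0$. Below $\bar r$, both $\Pi_y$ and
$\Pi_\psi$ are negative. Thus $r^\dagger$ is an equilibrium rate. At this rate
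everyone refinances, and $L=\E G(\Theta)>S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For $j\ge1$, on $\{\sigma_j<\psi\}$, put
\[
\delta_j=r_{\sigma_{j-1}}-r_{\sigma_j},
\qquad
\ell_j=\E\Big[\sum_{\sigma_j\le x<\sigma_{j+1}}w_x\Bigm|\cG_{\sigma_j}\Big]>0,
\]
and set both to zero otherwise. On the $\cG_{\sigma_j}$-measurable event
$\{\sigma_j<\psi,\ k_{\sigma_j}>\delta_j\ell_j\}$, the borrower could lower her
outlay by omitting the $j$th refinance and keeping all later ones. By (E1), this
event is null. Hence $\delta_j\ge0$, and each cost paid is at most
$\min(\bar k,\delta_j\ell_j)\le(\bar k\delta_j\ell_j)^{1/2}$. By (E2), every rate
taken with positive probability is at least $c_{\min}$, so
$\sum_j\delta_j\le r_0-c_{\min}$. Also, $\E\sum_j\ell_j\le W$. Since $L$ is the
expected cost, the Cauchy--Schwarz inequality gives the bound.

For the last claim, take a baseline loan with strictly decreasing $c_x$. Post
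$r_x=c_x$ and, for $x\ge1$, set
\[
\theta_x=\frac{w_{x-1}c_{x-1}+w_xc_x}{w_{x-1}+w_x}\in(c_x,c_{x-1}),
\qquad k_x=w_x(\theta_x-c_x).
\]
We show by backward induction that refinancing at $x$ and continuing optimally
costs $\sum_{y\ge x}w_y\theta_y$. Suppose this holds at all later ages. A
borrower who takes a rate $r$ at $x$ and leaves at $z$ pays
$\sum_{x\le y<z}w_yr+\sum_{y\ge z}w_y\theta_y$. Since $\theta$ decreases, it is
optimal to leave at the first $z>x$ with $\theta_z<r$, or never if there is none.
For $r=c_x$, this gives $z=x+1$, and adding $k_x$ completes the induction.
Monthly refinancing thus satisfies (E1) and (E2).

Consider an offer of $r<c_x$ at any age $x\ge0$, and let $y$ be the last month in
which it is held. If $y=x$, the offer loses money. Otherwise $r\le\theta_y$, so
months $y-1$ and $y$ together earn at most zero, and all earlier months lose
money. Hence (E3) holds, and $L=\sum_{x\ge1}k_x$.

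Finally, let $B_x=1$ for $x<\psi$, let $\rho$, $\lambda^{02}$, and the recoveries
be zero, and choose $\lambda^{01}$ so that $c_x=\varepsilon(\psi-x)$. As
$\varepsilon\to0$, we have $w_x\to1$ and $k_x/\varepsilon\to1/2$. With
$\bar k=\max_xk_x$, the ratio of $L$ to the bound tends to
$\{(\psi-1)/(2\psi)\}^{1/2}$. Letting $\psi\to\infty$ completes the proof.
\end{proof}

\end{document}
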